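# Occupied modes set the learning capacity of linear optical circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. recently bounded the learning capacity of an $m$-mode linear optical circuit trained on Fock states with at most one photon per mode, and inferred that $\lceil (m-1)/n\rceil+1$ training states of $n$ photons are needed to generalize. Here we determine the capacity and the minimal training set exactly, for every pure input state. For $L\ge2$ generic training states, the capacity depends on the input only through the number $r$ of modes it occupies and on whether its photon number is definite. We also find all circuits with zero training loss. The target is identified by $\max\{2,\lceil m/r\rceil\}$ states, with two exceptions: inputs without symmetry need one state, and one family of paired states needs three. Finally, we prove stability. One random three-photon state makes the training and test losses agree within a factor $1\pm O(m^{-1/2}\ln m)$ on all circuits at once. The number of distinct training states can therefore be independent of the circuit size at fixed photon number and without ancillas.

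## Introduction

How much data a quantum model needs is related to the number of directions in which the data let it move. This number is the rank of the data quantum Fisher information matrix (DQFIM) [2], which extends the geometric theory of overparameterization [3] to datasets.

Wang et al. [1] applied this measure to linear optics. For $L$ training states obtained from $n$ photons in distinct modes, their main result for $L\ge2$ reads

$$
R_L\le 2mnL-n^2L^2-1\quad(nL\le m),\qquad R_L=m^2-1\quad(nL>m). \tag{1}
$$

They give $\lceil (m-1)/n\rceil+1$ as the critical dataset size, so a constant dataset requires $n\propto m$ photons. They leave entangled and non-Gaussian inputs to future work.

Several special cases are understood. For one training state the capacity is an orbit dimension. Mamon computed it for Fock, NOON and other families, and for generic states below a photon cutoff [4]; Ref. [5] extends this approach to heralded circuits. For single photons, $m$ pure probes determine a unitary [6]. Entanglement with a reference system reduces the number of probes [7], also for continuous variables [8], but requires ancillary modes. To our knowledge, no formula covers several training states and an arbitrary input. Moreover, a rank is a local quantity. It does not exclude distant circuits that fit the data equally well.

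In this study, we obtain three results. (1) We replace Eq. (1) by an equality valid for every pure input. (2) We classify the circuits of zero training loss, which gives the exact minimal dataset size. (3) We bound the error of circuits whose training loss is small but not zero.

## Exact learning capacity for any input state

Let $m\ge2$. A circuit $W\in U(m)$ acts on Fock space by $\hat W$, which equals $W^{\otimes k}$ on $k$ photons. A Hermitian matrix $X$ gives the generator $\hat X=\sum_{ij}X_{ij}a_i^\dagger a_j$. The input $|\chi\rangle$ is any pure state other than the vacuum with $\langle\hat N^2\rangle<\infty$, where $\hat N$ is the total photon number. As in Ref. [1], the training states are

$$
|\phi_\ell\rangle=\hat S_\ell|\chi\rangle,\qquad \ell=1,\dots,L,
$$

with encodings $S_\ell\in U(m)$. "Almost all encodings" refers to Haar measure on $U(m)^L$.

Put $\rho_L=L^{-1}\sum_\ell|\phi_\ell\rangle\langle\phi_\ell|$. The DQFIM of a circuit $U(\boldsymbol\theta)$ is the quadratic form

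$$
\mathcal Q(X)=4\big[\operatorname{tr}(\rho_L\hat X^2)-(\operatorname{tr}\rho_L\hat X)^2\big]
$$

evaluated on the generators $-iU^\dagger\partial_jU$. The maximal learning capacity $R_L$ is the rank of $\mathcal Q$ on all Hermitian matrices.

Let $E\subset\mathbb C^m$ be the range of the one-photon matrix $\gamma_{ij}=\langle\chi|a_j^\dagger a_i|\chi\rangle$. We call $r=\dim E$ the number of **occupied modes**. Set $\nu=1$ if $\chi$ has a definite photon number and $\nu=0$ otherwise, and write $x_+=\max\{x,0\}$.

**Theorem 1.** *For every input, every $L\ge2$ and almost all encodings,*

$$
R_L=m^2-\nu-(m-rL)_+^2 . \tag{2}
$$

*No encodings give a larger value.*

The inputs of Ref. [1] have $r=n$ and $\nu=1$, so their upper bound is attained. Equation (2) also covers bunched, squeezed, entangled and non-Gaussian light, and shows that photons help only through the modes they occupy. For example, the two-photon state proportional to $\sum_ja_j^{\dagger2}|0\rangle$ reaches $R_2=m^2-1$ at every $m$. All proofs are in the Methods.

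## Learning unitaries with any input state

We now learn a target $V\in U(m)$ by minimizing

$$
C_{\rm train}(U)=1-\frac1L\sum_{\ell}|\langle\phi_\ell|\hat W|\phi_\ell\rangle|^2,\qquad W=V^\dagger U .
$$

The matrices $W$ with zero loss form a group $G$. Some of its elements are unavoidable. Let $\mathcal E=\sum_\ell S_\ell E$ be the span of all modes used in training, and let $Z$ be the group of phases $\zeta$ with $\zeta^{\hat N}|\chi\rangle\propto|\chi\rangle$. Then $G$ always contains

$$
G_0=\{\zeta 1_{\mathcal E}\oplus W':\ \zeta\in Z,\ W'\in U(\mathcal E^\perp)\}.
$$

We call the input **uniformly paired** if, for some orthonormal basis of modes $b_1,\dots,b_m$,

$$
|\chi\rangle=\sum_{k\ge0}c_k\,(b_1^{\dagger2}+\dots+b_m^{\dagger2})^k|0\rangle .
$$

Examples are $m$ equally squeezed vacua and, for $m=2$, the state $|1,1\rangle$.

**Theorem 2.** *For every input, every $L\ge2$ and almost all encodings, $G=G_0$, unless $L=2$ and the input is uniformly paired. In that case $G$ is almost surely conjugate to $Z\cdot\{\pm1\}^m$, and it contains a conjugate of this group for all encodings.*

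Here $\{\pm1\}^m$ denotes the diagonal sign matrices. Define $L_{\rm c}$ as the least $L$ for which some encodings make zero training loss imply $U=V$ up to a global phase. At $L=L_{\rm c}$, almost all encodings do so.

**Corollary.** *The minimal dataset size is*

$$
L_{\rm c}=\begin{cases}
1&\text{if }\hat W|\chi\rangle\propto|\chi\rangle\text{ only for scalar }W,\\
3&\text{if }\chi\text{ is uniformly paired},\\
\max\{2,\lceil m/r\rceil\}&\text{otherwise.}
\end{cases}
$$

*Its minimum over $n$-photon inputs is $m$ for $n=1$, two for $n=2$, and one for every $n\ge3$.*

For the inputs of Ref. [1] this gives $L_{\rm c}=\max\{2,\lceil m/n\rceil\}$, except at $m=n=2$. This is one state fewer than the value given there whenever $1<n<m$ and $n$ does not divide $m-1$.

The case $m=n=2$ shows that saturated capacity does not imply generalization. Two generic encodings of $|1,1\rangle$ give the full capacity $R_2=3$, yet a wrong circuit fits both perfectly.

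Related statements are known in algebraic geometry. Generic hypersurfaces of sufficiently large degree and dimension have no automorphisms [9], which underlies the value one for generic inputs. Burness, Guralnick and Saxl studied generic intersections of conjugate maximal subgroups, where orthogonal groups are also exceptional [10]. Theorem 2 needs no genericity of the input, and its proof uses no classification of subgroups.

## Stable generalization with multi-photon states

In practice the training loss never vanishes. We therefore compare it with the process infidelity $\Delta(U)=1-|\operatorname{tr}W|^2/m^2$ and with the test loss

$$
C_{\rm test}(U)=1-\mathbb E_\phi|\langle\phi|\hat W|\phi\rangle|^2,
$$

where $\phi$ is a Haar-random $n$-photon state. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Theorem 3.**

*(a) Let $\chi$ be any $n$-photon state with $r\le m/2$, and put $\rho=\gamma/n$. Draw $L\ge8m\|\rho\|\ln(m^2/\delta)$ independent Haar-random encodings. With probability at least $1-\delta$, all $U$ and $V$ satisfy $\Delta(U)\le4C_{\rm train}(U)$.*

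*(b) For each $n\ge3$ there are constants $C,c>0$ such that the following holds for large $m$. Let $L=1$ and let $\chi$ be a Haar-random $n$-photon state. With probability at least $1-4e^{-cm}$, all $U$ and $V$ satisfy*

$$
|C_{\rm train}(U)-C_{\rm test}(U)|\le C\,m^{1-n/2}\ln m\;\,C_{\rm test}(U).
$$

The inputs of Ref. [1] have $\|\rho\|=1/n$. For $n\le m/2$, part (a) thus makes the scaling $m/n$ stable at the cost of a logarithm.

Part (b) shows that one state of three photons can do the work of the entire test distribution. Random bosonic states are known to be good metrological probes [13], and random tripartite states are known to lack approximate product symmetries [12]. The bound here is a relative one, with constant tending to one, and it holds arbitrarily close to the target. Expanding it there shows that the $m^2-1$ nonzero eigenvalues of $\mathcal Q$, in a Frobenius-orthonormal basis of generators, are asymptotically equal.

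## Discussion

We have determined the learning capacity for $L\ge2$, and the minimal dataset size, for every pure input to a linear optical circuit. The dependence on $m/n$ found in Ref. [1] comes from using inputs that occupy only $n$ modes. With entangled inputs, two photons already remove the dependence on $m$, and three photons reduce the dataset to one state.

Our results count distinct training states, not the copies needed to estimate the loss. They do not address the cost of preparing entangled inputs or the convergence of an optimizer. For encodings confined to a special family, only the upper bound in Theorem 1 and the lower bound on $L_{\rm c}$ are guaranteed. We do not know whether the logarithms in Theorem 3 can be removed, or whether efficiently preparable states satisfy part (b).

## References

1. Wang, Y. et al. A scalable advantage in multi-photon quantum machine learning. arXiv:2511.21951 (2025).
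2. Haug, T. & Kim, M. S. *Phys. Rev. Lett.* **133**, 050603 (2024).
3. Larocca, M. et al. *Nat. Comput. Sci.* **3**, 542 (2023).
4. Mamon, E. Z. Orbit dimensions in linear and Gaussian quantum optics. arXiv:2506.07995.
5. Francalanci, T. et al. Local controllability of heralded quantum linear optics. arXiv:2606.19470.
6. Baldwin, C. H., Kalev, A. & Deutsch, I. H. *Phys. Rev. A* **90**, 012110 (2014).
7. Sharma, K. et al. *Phys. Rev. Lett.* **128**, 070501 (2022).
8. Volkoff, T., Holmes, Z. & Sornborger, A. Universal compiling and (no-)free-lunch theorems for continuous variable quantum learning. arXiv:2105.01049.
9. Matsumura, H. & Monsky, P. *J. Math. Kyoto Univ.* **3**, 347 (1964).
10. Burness, T., Guralnick, R. & Saxl, J. On base sizes for algebraic groups. arXiv:1310.1569.
11. Panyushev, D. I. Complexity and rank of homogeneous spaces. *Geom. Dedicata* **34**, 249 (1990).
12. Li, Z., Mori, T. & Yoshida, B. Tripartite Haar random state has no bipartite entanglement. arXiv:2502.04437.
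13. Oszmaniec, M. et al. Random bosonic states for robust quantum metrology. arXiv:1602.05407.
14. Bredon, G. E. *Introduction to Compact Transformation Groups*, Ch. IV (Academic Press, 1972).
15. Tropp, J. A. *Found. Comput. Math.* **12**, 389 (2012), Theorem 1.1.
16. Krahmer, F., Mendelson, S. & Rauhut, H. *Comm. Pure Appl. Math.* **67**, 1877 (2014), Theorem 3.1.
17. Ledoux, M. & Talagrand, M. *Probability in Banach Spaces*, Sec. 3.3 (Springer, 1991).

## Methods

### Symmetries of a form and generic flags

A *form* is a nonzero homogeneous polynomial $f$ of positive degree on a complex space $E$ of dimension $r$. It is *concise* if the directional derivative $\partial_wf$ is nonzero for every $w\ne0$. A *symmetry* of $f$ is an invertible linear map $W$ with $f\circ W\in\mathbb Cf$. A *flag* is a chain $F_1\subset\dots\subset F_r=E$ with $\dim F_j=j$.

"Generic" means on a dense Zariski-open set, and "power" includes constant multiples of powers. We use Chevalley's theorem that projections of constructible sets are constructible, and the fact that a dense constructible set contains a dense open set.

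**Lemma 1.** *Let $r\ge2$, and let $f$ be concise and not a power of a quadratic form. Every symmetry of $f$ that preserves a generic flag is scalar.*

*Proof.* Factor $f=\prod p_i^{e_i}$ into distinct irreducibles. On a generic two-dimensional subspace $\Pi$, each $p_i$ contributes $\deg p_i$ roots of multiplicity $e_i$ in $\mathbb P(\Pi)$, and all these roots are distinct. By hypothesis there are either at least three roots, or two roots of unequal multiplicity.

In the first case the symmetries of $f|_\Pi$ induce a finite group of Möbius maps, and each nontrivial map has at most two fixed points. In the second case every symmetry fixes both roots, so a nonscalar one fixes no other point. Hence:

**(P)** For a generic pair $\mathbb Cw\subset\Pi$, no nonscalar symmetry of $f|_\Pi$ preserves $\mathbb Cw$.

This proves the lemma for $r=2$. For $r\ge3$ we establish three properties of a generic hyperplane $Y$.

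*(i) The form $f|_Y$ is concise.* If the restriction to $\ker\lambda$ is zero or not concise, there is $w\ne0$ such that $\lambda(w)=0$ and $\lambda$ divides $\partial_wf$. Consider the variety of such pairs $([w],[\lambda])$. Each $[w]$ admits finitely many $[\lambda]$, because $\partial_wf\ne0$. Euler's identity gives $(\deg f)f(w)=(\partial_wf)(w)=0$, so $[w]$ lies on a hypersurface in $\mathbb P(E)$. The variety therefore has dimension at most $r-2$. Hyperplanes form a family of dimension $r-1$, so a generic one does not occur.

*(ii) The form $f|_Y$ is not a power of a quadratic form.* A generic hyperplane contains a generic $\Pi$, where the root pattern above excludes this.

*(iii) A symmetry equal to the identity on $Y$ is the identity.* Since $f|_Y\neq0$, any other such symmetry belongs to the variety $\mathcal R$ of invertible maps

$$
Wz=z+\lambda(z)w,\qquad w\neq0,\quad\lambda\neq0,\quad f\circ W=f .
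$$

For fixed $[w]$, these maps and the identity form an algebraic group. An element $z\mapsto\lambda(z)w$ of its Lie algebra satisfies $\lambda\cdot\partial_wf=0$, so $\lambda=0$. The group is therefore finite.

Next, $W$ preserves every plane $\Pi$ containing $w$. If $\Pi\not\subset\ker\lambda$, then $W|_\Pi-1$ has rank one. So $W|_\Pi$ is a nonscalar symmetry of $f|_\Pi$ that preserves $\mathbb Cw$. This applies to a generic plane through $w$, so by (P) the point $[w]$ lies in a fixed proper subvariety of $\mathbb P(E)$. Thus $\dim\mathcal R\le r-2$, and a generic hyperplane is not $\ker(W-1)$ for any $W\in\mathcal R$.

Now take a generic $Y=F_{r-1}$ and a generic flag in $Y$. By (i), (ii) and induction, a symmetry preserving the whole flag is scalar on $Y$. Rescaling and applying (iii) shows that it is scalar on $E$. The flags with this property form a constructible set, and we have shown that it is dense. ∎

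### A generator that breaks the symmetry

Give $E$ an inner product. Let $H_f$ be the group of unitary symmetries of $f$, and let $\mathfrak h$ be the real space of its Hermitian generators. Call $f$ *round* if $r\ge2$ and $f$ is a power of $z_1^2+\dots+z_r^2$ in some orthonormal coordinates.

The next lemma passes from flags to the orthogonal complement of $\mathfrak h$. A general relation between these two stabilizer problems is due to Panyushev [11]. We give a direct proof of what we need.

**Lemma 2.** *Let $f$ be concise.*

*(a) If $f$ is not round, there is a Hermitian $A$, orthogonal to $\mathfrak h$ for the trace inner product, such that only scalar elements of $H_f$ commute with $A$.*

*(b) If $f$ is round, then $H_f=U(1)\cdot O(r)$, and every traceless real symmetric matrix is orthogonal to $\mathfrak h$.*

*Proof.* For $r=1$ take $A=0$. Assume $r\ge2$.

Suppose first that $f$ is not a power of a quadratic form. Let $\Omega$ be a dense open set of flags as in Lemma 1, and fix one of them. Let $\mathfrak b$ and $\mathfrak n$ be its upper triangular and strictly upper triangular matrices.

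Every $X\in\mathfrak h_{\mathbb C}=\mathfrak h+i\mathfrak h$ satisfies $\nabla f(z)\cdot Xz\in\mathbb Cf$, so all the maps $e^{tX}$ are symmetries. Lemma 1 gives $\mathfrak h_{\mathbb C}\cap\mathfrak b=\mathbb C1$. Taking orthogonal complements for the bilinear form $\operatorname{tr}(XX')$ yields

$$
\mathfrak h_{\mathbb C}^\perp+\mathfrak n=\mathfrak{sl}(E).
$$

Apply this to a traceless diagonal matrix with distinct entries. We obtain $T\in\mathfrak h_{\mathbb C}^\perp$ that has simple spectrum and preserves our flag.

Consider the elements of $\mathfrak h_{\mathbb C}^\perp$ that have simple spectrum and preserve some flag in $\Omega$. They form a constructible set. By continuity of simple eigenlines it contains a Euclidean neighbourhood of $T$, and hence a nonempty Zariski-open set.

The space $\mathfrak h_{\mathbb C}^\perp$ is closed under adjoints, so its Hermitian elements are Zariski dense in it. The set therefore contains a Hermitian $A$. A matrix commuting with $A$ preserves every eigenline of $A$, and so preserves a flag in $\Omega$. If it lies in $H_f$, it is scalar.

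Now let $f$ be a power of a quadratic form. By Takagi's factorization we may take this form to be $z^TQz$ in orthonormal coordinates, with $Q$ positive and diagonal. After multiplication by a phase, $W\in H_f$ satisfies $W^TQW=Q$. Multiplying this equation on the left by its complex conjugate gives $W^\dagger Q^2W=Q^2$. Thus $W$ commutes with $Q$ and $W^TW=1$, so $W$ is real. It follows that

$$
H_f=U(1)\cdot\prod_iO(r_i),
$$

where the $r_i$ are the multiplicities of the eigenvalues of $Q$. The generators are sums of scalars and imaginary antisymmetric matrices, so they are orthogonal to all traceless real symmetric matrices. A single block gives (b).

With several blocks, let $A$ be real and traceless. Make its diagonal blocks diagonal with distinct entries, and set all entries of the other blocks to one. An element of $H_f$ commuting with $A$ is diagonal, and its entries in any two different blocks agree. It is therefore scalar. ∎

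### Proof of Theorems 1 and 2

**Reduction to one form.** Let $H=\{W:\hat W|\chi\rangle\propto|\chi\rangle\}$. Its elements commute with $\gamma$, and $\chi$ has no photons in $E^\perp$. Hence $H=H_0\times U(E^\perp)$ with $H_0\subset U(E)$.

Define $f_k(z)=\langle\chi|z^{\otimes k}\rangle$. Each element of $H_0$ is a symmetry of every nonzero $f_k|_E$. Also,

$$
w\perp E\iff \textstyle\sum_j\bar w_ja_j|\chi\rangle=0\iff \partial_wf_k=0\ \text{ for all }k .
$$

We can therefore choose finitely many nonzero $f_k|_E$, with $k\geq1$, that are not all annihilated by any $\partial_w$ with $0\ne w\in E$. Their product $f$ is concise. Indeed, if $f(z+tw)$ has degree zero in $t$, so does each factor. Moreover $H_0\subset H_f$.

Suppose $f$ is round, say a power of $q=\sum_{j\le r}z_j^2$, and some nonzero $f_k|_E$ is not a power of $q$. Then $ff_k$ is not round. Otherwise it would be a power of a quadratic form divisible by the squarefree $q$, which forces $f_k$ to be a power of $q$. We replace $f$ by $ff_k$ in this situation. Lemma 2 leaves two cases.

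* **Case I.** There is a Hermitian $A$ on $E$, orthogonal to the generators of $H_0$, that commutes only with scalar elements of $H_0$.
* **Case II.** We have $r\ge2$, and all nonzero $f_k|_E$ are powers of one $q=\sum_{j\le r}z_j^2$. Then $H_0=Z\cdot O(r)$. We let $A$ be real, traceless and diagonal with distinct entries, so its centralizer in $H_0$ is $Z\cdot\{\pm1\}^r$.

Case II with $r=m$ is exactly the uniformly paired case.

**One good dataset.** The group $G=\bigcap_\ell S_\ell HS_\ell^\dagger$ is the stabilizer of $(S_1H,\dots,S_LH)$ in the connected manifold $(U(m)/H)^L$.

Let $\mathfrak p$ be the space of Hermitian matrices orthogonal to the generators of $H$. It is invariant under conjugation by $H$. The map $X\mapsto e^{iX}H$ is $H$-equivariant and is injective on a small Frobenius ball in $\mathfrak p$. Take $S_1=1$ and $S_\ell=e^{isA_\ell}$, with $A_2,\dots,A_L\in\mathfrak p$ and $s>0$ small. Then

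$$
G=\{W\in H:[W,A_\ell]=0\text{ for }\ell=2,\dots,L\}. \tag{3}
$$

Suppose $r<m$. Choose maps $B_2,\dots,B_L:E\to E^\perp$ whose ranges span a space $E'$ of dimension $\min\{(L-1)r,\,m-r\}$. Require also that $B_2^\dagger B_2$ has no zero entries, in the coordinates of Case II when that case applies. Generic maps satisfy both conditions. Put

$$
A_2=A+B_2+B_2^\dagger,\qquad A_\ell=B_\ell+B_\ell^\dagger\quad(\ell\ge3).
$$

These matrices lie in $\mathfrak p$. If $W_0\oplus W_1$ belongs to the group (3), then

$$
[W_0,A]=0,\qquad W_1B_\ell=B_\ell W_0,\qquad [W_0,B_2^\dagger B_2]=0 .
$$

In Case I the first equation makes $W_0$ scalar. In Case II it makes $W_0$ diagonal, and the third equation makes it scalar. So $W_0=\zeta\in Z$, and the second equation gives $W_1=\zeta$ on $E'$. The group (3) is thus isomorphic to

$$
J=Z\times U\big((m-rL)_+\big),
$$

where $U(0)$ is trivial.

Suppose $r=m$. In Case I take $A_2=A$ and all other $A_\ell=0$. In Case II with $L\ge3$, take in addition for $A_3$ the matrix with zero diagonal and all other entries one. In both cases the group (3) is $Z=J$. In Case II with $L=2$, taking $A_2=A$ gives $Z\cdot\{\pm1\}^m$.

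**Almost all datasets.** We use the principal orbit theorem [14]. For a smooth action of a compact Lie group on a connected manifold, there is an open dense set of full measure whose stabilizers are each conjugate to a subgroup of the stabilizer of any given point.

Outside the exceptional case, $G$ therefore embeds in $J$ for almost all encodings. But $G\supset G_0$, and $G_0$ contains a copy of $J$ because $\dim\mathcal E\le rL$. A compact Lie group is not isomorphic to a proper closed subgroup of itself, as one sees by comparing dimensions and numbers of components. Hence $G=G_0\cong J$.

In the exceptional case $H=Z\cdot O(m)$. Use the Cartan decomposition $S_1^\dagger S_2=O_1\Lambda O_2$, with $O_1,O_2\in O(m)$ and $\Lambda$ diagonal and unitary. Then $G$ is conjugate to $H\cap\Lambda H\Lambda^\dagger$, which contains $Z\cdot\{\pm1\}^m$. The same argument gives equality almost surely. This proves Theorem 2.

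**The capacity.** The kernel $\mathcal K$ of $\mathcal Q$ consists of the $X$ with $\hat X|\phi_\ell\rangle=c|\phi_\ell\rangle$ for all $\ell$ and a common $c$. It contains every Hermitian matrix supported on $\mathcal E^\perp$, and it contains the identity if $\nu=1$. So for all encodings,

$$
\dim\mathcal K\ge\nu+(m-rL)_+^2 .
$$

Conversely, every $X\in\mathcal K$ generates a subgroup of $G$. Since $\dim Z=\nu$, we have almost surely $\dim G=\nu+(m-rL)_+^2$, including in the exceptional case. Theorem 1 follows from $R_L=m^2-\dim\mathcal K$. ∎

### Proof of the Corollary

For $L=1$, the group $G$ is conjugate to $H$. For $rL<m$, the group $G_0$ contains a nonscalar matrix. The formula for $L_{\rm c}$ now follows from Theorem 2.

Every one-photon state has $r=1$, so $L_{\rm c}=m$. Every two-photon state has the form $\sum_js_jb_j^{\dagger2}|0\rangle$ with $s_j\geq0$, and is invariant under $\{\pm1\}^m$. Thus $L_{\rm c}\ge2$, with equality when the $s_j$ are positive and not all equal.

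For $n\ge3$, take

$$
|\chi\rangle\propto\sum_{j=1}^m(a_1^\dagger+\dots+a_j^\dagger)^n|0\rangle .
$$

Its form is proportional to $\sum_j\lambda_j^n$, where $\lambda_j(z)=\langle v_j,z\rangle$ and $v_j=e_1+\dots+e_j$. The Hessian determinant is a nonzero multiple of $\prod_j\lambda_j^{n-2}$, so a unitary symmetry permutes the lines $\mathbb Cv_j$. Comparing coefficients in $\sum_j\lambda_j^n$ shows that it permutes the vectors $v_j$ up to phases.

Their norms are distinct, so each $v_j$ is an eigenvector. No two are orthogonal, so all eigenvalues agree. The symmetry is scalar, and $L_{\rm c}=1$. ∎

### Proof of Theorem 3(a)

For density matrices $\sigma$ and $\sigma'$, Hölder's inequality gives

$$
\|\sqrt\sigma\sqrt{\sigma'}\|_1^2\le\|\sigma^{1/4}\sigma'^{1/4}\|_F^2=\operatorname{tr}\sqrt\sigma\sqrt{\sigma'} .
$$

The one-photon marginal of $\phi_\ell$ is $\sigma_\ell=S_\ell\rho S_\ell^\dagger$. Fidelity cannot decrease under a partial trace, so

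$$
1-|\langle\phi_\ell|\hat W|\phi_\ell\rangle|^2\ge\tfrac12\|[\sqrt{\sigma_\ell},W]\|_F^2=\langle W,K_\ell W\rangle_F ,
$$

where $K_\ell=\frac12[\sqrt{\sigma_\ell},[\sqrt{\sigma_\ell},\,\cdot\,]]$.

If $p_i$ are the eigenvalues of $\rho$, those of $K_\ell$ are $\frac12(\sqrt{p_i}-\sqrt{p_j})^2$. Thus

$$
0\le K_\ell\le\|\rho\|/2,\qquad \operatorname{tr}K_\ell=m-(\operatorname{tr}\sqrt\rho)^2\ge m-r\ge m/2 .
$$

The map $K_\ell$ annihilates the identity. By Schur's lemma, its mean on traceless matrices is the scalar $\operatorname{tr}K_\ell/(m^2-1)\ge1/(2m)$.

The matrix Chernoff bound [15] concerns a sum of independent $d\times d$ matrices lying between $0$ and $R$, whose mean has least eigenvalue $\mu$. The least eigenvalue of the sum falls below $\mu/2$ with probability at most $de^{-\mu/(8R)}$. Here the failure probability is at most $m^2e^{-L/(8m\|\rho\|)}\le\delta$. Outside this event, every $W$ satisfies

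$$
C_{\rm train}(U)\ge\frac1{4m}\Big\|W-\frac{\operatorname{tr}W}{m}1\Big\|_F^2=\frac{\Delta(U)}4 .\qquad∎
$$

### Proof of Theorem 3(b)

Constants may depend on $n$. The test loss is invariant under conjugation of $W$, so we may take $S_1=1$. All operators are restricted to the $n$-photon space, whose dimension is $D\ge m^n/n!$. Write $\chi=g/\|g\|$ with $g$ a standard complex Gaussian vector.

**A concentration bound.** Let $\mathcal A$ be a set of matrices with $\|M\|\le a$ and $\|M\|_F\le b$. Let $N(s)$ be its covering number in operator norm, and let $\kappa\ge\int_0^a\sqrt{\ln N(s)}\,ds$. The theorem of Krahmer, Mendelson and Rauhut [16], combined with Dudley's bound, gives

$$
\sup_{M\in\mathcal A}\big|\|Mg\|^2-\|M\|_F^2\big|\le C[\kappa(\kappa+b)+ab]+u \tag{4}
$$

except with probability $2\exp\big(-c\min\{u^2/[a^2(\kappa+b)^2],\,u/a^2\}\big)$. The complex version follows by separating real and imaginary parts.

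For $W\ne1$, put $t=\|W-1\|_F\le2\sqrt m$ and $Y=(W-1)/t$. We apply Eq. (4) to the matrices

$$
M_W=\frac{\hat W-1}{t}=\sum_{j=1}^nW^{\otimes(j-1)}\otimes Y\otimes1^{\otimes(n-j)} .
$$

We may take $a=n$ and $b=nm^{(n-1)/2}$. For a second unitary $W'$, we have $W-W'=(t-t')Y+t'(Y-Y')$ and $t'\|Y'\|\le2$. Telescoping gives

$$
\|M_W-M_{W'}\|\le n\|Y-Y'\|+\tbinom n2\|Y'\|\,\|W-W'\|\le n^2\big(\|Y-Y'\|+|t-t'|\big).
$$

The dual Sudakov inequality [17] bounds the logarithm of the covering number of the Frobenius unit ball, at operator-norm radius $s$, by $C(\mathbb E\|\Gamma\|)^2/s^2\le Cm/s^2$. Here $\Gamma$ is an $m\times m$ Gaussian matrix. Combining this with the volume bound and a grid for $t$ gives

$$
\ln N(s)\le C\min\{m/s^2,\ m^2\ln(C/s)\}+\ln(C\sqrt m/s).
$$

Splitting the integral at $s=1/m$ shows that we may take $\kappa=C\sqrt m\ln m$, which is $O(b)$ because $n\ge3$. With $u=m^{n/2}$, Eq. (4) gives, except with probability $2e^{-cm}$,

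$$
\big|\|M_Wg\|^2-\|M_W\|_F^2\big|\le Cm^{n/2}\ln m\qquad\text{for all }W\neq1. \tag{5}
$$

**Relative error.** Multiplying $W$ by an $n$th root of unity does not change $\hat W$. We may therefore assume that $w=\operatorname{tr}W/m$ satisfies $|\arg w|\le\pi/n$, and then $\operatorname{Re}w^n\le\operatorname{Re}w$. The eigenvalues of $\hat W$ are indexed by multisets, and each multiset corresponds to at most $n!$ ordered tuples. Hence

$$
\|\hat W-1\|_F^2\ge\frac{2m^n}{n!}(1-\operatorname{Re}w^n)\ge\frac{2m^n}{n!}(1-\operatorname{Re}w)=\frac{m^{n-1}}{n!}\,t^2 .
$$

Set $\epsilon=Cm^{1-n/2}\ln m$, and write $x=(1\pm\epsilon)y$ for $|x-y|\le\epsilon y$. Equation (5) now gives

$$
\|(\hat W-1)g\|^2=(1\pm\epsilon)\|\hat W-1\|_F^2\qquad\text{for all }W.
$$

Also, $\|g\|^2=(1\pm\epsilon)D$ except with probability $2e^{-cD\epsilon^2}\le2e^{-cm}$. With $\tau=\operatorname{tr}\hat W/D$ and $m$ large, it follows that

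$$
1-\operatorname{Re}\langle\chi|\hat W|\chi\rangle=(1\pm3\epsilon)(1-\operatorname{Re}\tau)\qquad\text{for all }W.
$$

Apply this to $e^{i\alpha}W$ and minimize both sides over $\alpha$. We obtain $1-|\langle\chi|\hat W|\chi\rangle|=(1\pm3\epsilon)(1-|\tau|)$, and therefore

$$
C_{\rm train}(U)=(1\pm6\epsilon)(1-|\tau|^2).
$$

Finally, the second moment of a Haar-random state gives $C_{\rm test}(U)=\frac{D}{D+1}(1-|\tau|^2)$. Since $1/D=O(\epsilon)$, the claim follows. ∎
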